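# Learning Image and Sensitivity Priors from Under-sampled Scans Alone: Generic Identifiability in Blind Parallel MRI with One Mask

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks for blind parallel MRI learn priors for the image and the coil sensitivities, usually from fully sampled scans. We ask whether both priors are already determined by scans taken with one fixed under-sampling mask and unknown coils. We assume at least two coils with spectra in a known band. Images and coil arrays come from generic generators of latent dimensions $d,e\ge1$, where generic means almost every choice of output weights in a sufficiently wide layer. We require $d+e$ to be below the real rank of the calibrated encoding operator, and $e$ to be below the corresponding rank in the coil variable. Then every competing model that reproduces the data law, and satisfies two non-degeneracy requirements, has the correct fully sampled coil images if and only if the mask satisfies an explicit covering and connectivity condition. This covers accelerations larger than the number of coils and masks with no calibration region. The proof is a unique factorization theorem for bilinear inverse problems. For tanh networks and similar analytic families with $p$ parameters, we deduce that every fit to generic scans is correct and locally stable on all but $p$ of them. For a coil that varies freely in a box-shaped band, we replace genericity by a conditioning assumption on the images and give a loss equivalent to a supervised angular risk. We do not provide an efficient training algorithm.

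**Key words.** Parallel MR imaging, blind inverse problems, self-supervised learning, generative priors, identifiability.

**AMS subject classifications.** 94A08, 65J22, 68Q32, 62G05

## 1. Introduction

Parallel MRI shortens a scan by recording part of $k$-space through $N_c$ receiver coils. Coil $l$ measures

$$\mathbf y_l=\mathbf A(\mathbf s_l\odot\mathbf u)+\mathbf e_l,\qquad l=1,\dots,N_c. \tag{1.1}$$

Here $\mathbf u\in\mathbb C^N$ is the image, $\mathbf s_l$ is a sensitivity map, $\mathbf A$ returns $M$ Fourier coefficients, and $\mathbf e_l$ is noise. In the blind problem both $\mathbf u$ and $\mathbf S=(\mathbf s_1,\dots,\mathbf s_{N_c})$ are unknown.

Yang, Wang, Wang, Sun and Xu [26] treat this problem with BPMRI-Net, which learns one regularizer for the image and another for the sensitivities. They prove convergence of its iterates to a fixed point. Training needs fully sampled scans, and their experiments show poor transfer between scanners and anatomies. One would therefore like each site to learn both priors from its own routine accelerated scans. Such scans may share a single mask, while the sensitivities change from patient to patient and are never measured.

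The main guarantees for learning from incomplete data fall into three groups. **Multiple-operator** results use several known operators [21], or masks that sample every frequency with positive probability [15, 24]. **Invariance** results assume that the image prior has a known symmetry [5, 21]. **Distribution-matching** results assume a known law for the corruption [4]. None applies to the situation just described. Indeed, with one known operator, a prior cannot be learned on the null space without further structure [5].

We show that the unknown variation of the coils supplies the missing information. For generic low-dimensional priors, the data law has essentially one factorization into an image part and a coil part. This holds even though no two scans share an image or a coil array.

### 1.1. Our contributions

1. We prove a unique factorization theorem for non-degenerate bilinear models whose arguments cannot be exchanged (Theorem 3.11). For generic generators under a dimension condition, the only ambiguities are the linear symmetries of the model. The competing model must be non-degenerate in the sense of Definition 3.2, but its dimension and regularity are unrestricted.
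2. Under the same assumptions on the generators, we determine exactly which MRI masks allow learning (Theorem 3.13 and Proposition 4.1). When the calibrated operator is onto but not injective, our requirement $d+e<2N_cM$ is sharp for recovery by generator fitting.
3. For generic networks in a definable analytic family with $p$ parameters, fitting finitely many scans is locally stable on all but $p$ of them. If the generators are proper embeddings and there are more than $p$ scans, it is stable on all of them (Theorem 3.14).
4. If one coil varies freely in a box-shaped band and the images have well-conditioned patch matrices, we show that a held-out-coil loss is equivalent to a supervised risk. The constants are explicit, and no genericity is needed (Theorem 4.2).

### 1.2. Related work

The closest results are the sensing theorems of Tachella, Chen and Davies [21]; see also the survey [22]. They identify an arbitrary $k$-dimensional signal set in $\mathbb R^n$ from $G$ known generic operators with more than $k+n/G$ rows each. Our operators are unknown, as is their law, and have a prescribed Fourier structure. In exchange, we assume genericity of the priors.

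In MRI, SSDU [25] splits the acquired samples into inputs and targets. Xu et al. [24] point out that the theory of such splitting does not cover frequencies omitted by a fixed mask. CoilDrop-MRI [19] holds out coils and performs well in experiments, using sensitivities or kernels obtained from calibration data. The held-out loss below is a blind version of that idea.

Identifiability of a single bilinear measurement under *known* priors is studied in [12, 14], and identifiability up to a transformation group is formulated in [14]. For parallel MRI, see the subspace method of [16], the ambiguities of uniform sampling in [10], and the convex guarantees of [17]. Harn, Chen and Jojic [11] identify one component of a composite generative model when the other is known. Lachapelle et al. [13] identify additive decoders under a condition on their derivatives.

Several tools are adapted from elsewhere. Our use of large grids is in the spirit of Elekes and Rónyai [7], and Lemma 3.10 is a measure version of a canonical Ramsey argument [8]. The genericity argument follows the pattern of [18], and the parameter counts follow [1, 20].

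### 1.3. Organization of the paper

Section 2 gives the model and the training objectives. Section 3 proves identifiability. Section 4 gives an example, examines the conditions, and treats non-generic priors. Section 5 discusses limitations.

## 2. Proposed method

### 2.1. Model

Let $\mathcal Z=\mathbb Z_{N_1}\times\mathbb Z_{N_2}$ be the frequency grid, with $N=N_1N_2$. The mask is a set $\Omega\subset\mathcal Z$ of size $M\ge1$. Sensitivities lie in the space $\mathcal S_\Lambda$ of vectors with spectrum in a known set $\Lambda\subset\mathcal Z$ of size $r\ge1$. The choice $\Lambda=\mathcal Z$ is allowed.

Put $X=\mathbb C^N$, $W=\mathcal S_\Lambda^{N_c}$ and $Y=\mathbb C^{N_cM}$. We normalize Fourier coefficients so that products become convolutions. The noiseless scan and the fully sampled coil images are

$$B(\mathbf u,\mathbf S)_{l,\omega}=\sum_{\lambda\in\Lambda}\hat s_l(\lambda)\hat u(\omega-\lambda)\quad(\omega\in\Omega),\qquad V(\mathbf u,\mathbf S)=(\mathbf s_l\odot\mathbf u)_l. \tag{2.1}$$

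A *gauge* is a nowhere vanishing $\mathbf c\in\mathbb C^N$ with $\mathbf c\odot\mathcal S_\Lambda=\mathcal S_\Lambda$. Replacing $(\mathbf u,\mathbf S)$ by $(\mathbf c\odot\mathbf u,\mathbf S/\mathbf c)$ leaves $V$ unchanged, so even full sampling cannot remove this ambiguity. If $\Lambda$ has no nonzero period, every gauge is constant.

Much of the analysis applies to any complex-bilinear map $B:X\times W\to Y$ of finite-dimensional spaces. We write

$$a=\dim_{\mathbb R}X,\quad b=\dim_{\mathbb R}W,\quad \rho_u=\max_{\mathbf S}\operatorname{rank}_{\mathbb R}B(\cdot,\mathbf S),\quad \rho_s=\max_{\mathbf u}\operatorname{rank}_{\mathbb R}B(\mathbf u,\cdot).$$

### 2.2. Image and sensitivity priors

The true image and coil array are $\mathbf u=G(t)$ and $\mathbf S=H(\sigma)$. The latent variable $z=(t,\sigma)\in\mathbb R^d\times\mathbb R^e$ has an arbitrary density, so images and coils may be dependent. The generators are

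$$G(t)=G_0(t)+\sum_j w_j\varphi_j(t),\qquad H(\sigma)=H_0(\sigma)+\sum_j v_j\psi_j(\sigma). \tag{2.2}$$

The maps $G_0,H_0$ are arbitrary locally Lipschitz maps into $X,W$, for example deep networks. The sums are finite, the features $\varphi_j,\psi_j$ are real-valued, and $w_j\in X$, $v_j\in W$.

Our main results hold for Lebesgue-almost every $(w,v)$. In particular, they hold after an arbitrarily small random perturbation of any given pair $G_0,H_0$. Write $\Phi(z)=B(G(t),H(\sigma))$.

### 2.3. Training without ground truth

Given $n$ scans $\mathbf y^{(i)}$ and a family $(G_\theta,H_\theta)$, we fit the weights and latent codes together:

$$\min_{\theta',z_1',\dots,z_n'}\ \sum_{i=1}^n\big\|\Phi_{\theta'}(z_i')-\mathbf y^{(i)}\big\|^2. \tag{2.3}$$

This is generative latent optimization [3], applied through the forward model to two generators as in [2]. Neither generator is pre-trained.

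Our second objective applies to any reconstruction network $f$ with input $\mathbf y^-=(\mathbf y_1,\dots,\mathbf y_{N_c-1})$. Define the patch matrix $T(\mathbf u)=(\hat u(\omega-\lambda))_{\omega\in\Omega,\lambda\in\Lambda}$, and let $\Pi_{\mathbf u}$ be the orthogonal projection onto its range. The held-out-coil loss is

$$\mathcal R(f)=\mathbb E\big\|(I-\Pi_{f(\mathbf y^-)})\,\mathbf y_{N_c}\big\|^2. \tag{2.4}$$

It measures how well the output explains the last coil after the best sensitivity for that coil has been fitted.

## 3. Identifiability

We need two definitions, one assumption and two conditions.

**Definition 3.1 (Symmetry).** The map $B$ is *non-degenerate* if $B(\mathbf u,\cdot)=0$ implies $\mathbf u=0$, and $B(\cdot,\mathbf S)=0$ implies $\mathbf S=0$. A *symmetry* is a pair of complex-linear automorphisms $(g,h)$ of $X,W$ with $B(g\mathbf u,h\mathbf S)\equiv B(\mathbf u,\mathbf S)$. An *exchange* is a pair of complex-linear isomorphisms $g:W\to X$, $h:X\to W$ with $B(g\mathbf S,h\mathbf u)\equiv B(\mathbf u,\mathbf S)$.

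**Definition 3.2 (Candidate).** A random pair $(\mathbf u',\mathbf S')\in X\times W$ is a *candidate* if:

- **(C1)** its law is absolutely continuous with respect to some product $\pi_1\otimes\pi_2$ of probability laws;
- **(C2)** for all Borel maps $f_1,f_2$, the events $B(\mathbf u',\mathbf S')=f_1(\mathbf u')$ and $B(\mathbf u',\mathbf S')=f_2(\mathbf S')$ have probability zero.

Independent pairs satisfy (C1). Requirement (C2) says that both factors affect the data.

**Assumption 3.3 (Wide layer).** Put $m=2(a+b)$ and $k=m^2$. The map $\varphi=(\varphi_j)_j$ is real-analytic, and its values at any $k$ distinct points are linearly independent. The same holds for $\psi$.

*Remark 3.4.* The features $\tanh(\langle p_j,t\rangle+q_j)$, $1\le j\le k(d+1)$, satisfy this for almost all inner weights. We recall the argument of [1, 20]. Tuples of distinct points $t_1,\dots,t_k$ and a unit vector $\alpha\in\mathbb R^k$ form an analytic manifold of dimension $k(d+1)-1$. At each such tuple, $\sum_i\alpha_i\tanh(\langle p,t_i\rangle+q)$ is a nonzero analytic function of $(p,q)$, because for generic $p$ its terms have different complex poles in $q$.

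Suppose that the tuples solving the first $j$ equations lie in countably many connected analytic submanifolds. Almost every next feature gives an equation that fails at a chosen point of each. It therefore lowers every dimension. After $k(d+1)$ steps no tuple remains.

**Condition 3.5 (Dimensions).** $d\ge1$, $e\ge1$, $d+e<\rho_u$ and $e<\rho_s$.

**Condition 3.6 (Mask).** $\Omega-\Lambda=\mathcal Z$, and the graph on $\Lambda$ that joins $\lambda,\lambda'$ whenever $\lambda-\lambda'\in\Omega-\Omega$ is connected.

The proof must overcome three difficulties. **(1)** Candidates form an infinite-dimensional class, so their parameters cannot be counted. **(2)** The data do not reveal which variations come from the image and which from the coils. **(3)** Even if they did, the relation between the candidate and the truth could be nonlinear.

The key observation is that $m$ candidate images and $m$ candidate arrays produce $m^2$ scans from only $O(m)$ parameters. A generic generator cannot supply $m^2$ different images for such a grid. This separates the two factors, and bilinearity then makes the relation linear.

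We begin with the algebra of the MRI model.

**Lemma 3.7.** *For the map (2.1), $\rho_s=2N_c\min(M,r)$, and $\rho_u\ge2\,|\bigcup_l(\Omega-\lambda_l)|$ for all $\lambda_1,\dots,\lambda_{N_c}\in\Lambda$. If $N_c\ge2$ and Condition 3.6 holds, then $B$ is non-degenerate and has no exchange, and every symmetry is given by a gauge.*

*Proof.* The choice $\hat s_l=\delta_{\lambda_l}$ gives the bound on $\rho_u$.

For $\rho_s$, consider a square matrix of variables in which no variable repeats within a row or a column. If a variable $x$ occurs $j$ times, the coefficient of $x^j$ in the determinant is, up to sign, the complementary minor. By induction the determinant is a nonzero polynomial. Hence $T(\mathbf u)$ has generic rank $\min(M,r)$.

Non-degeneracy follows by testing (2.1) on single frequencies and using $\Omega-\Lambda=\mathcal Z$. Suppose that $(g,h)$ is an exchange, and take $\mathbf S\ne0$ with $\mathbf s_2=0$. The second coil of $B(g\mathbf S,\cdot)$ then vanishes identically. Thus $g\mathbf S=0$, a contradiction.

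Now let $(g,h)$ be a symmetry, so that $B(g\mathbf u,\mathbf S)=B(\mathbf u,h^{-1}\mathbf S)$. Fix an $\mathbf S$ with $\hat s_1=\delta_\lambda$ and read off the first coil. This gives a filter $\kappa_\lambda$, supported in $\Lambda-\lambda$, with

$$\widehat{g\mathbf u}(\omega-\lambda)=(\kappa_\lambda*\hat u)(\omega-\lambda)\qquad\text{for all }\mathbf u\text{ and all }\omega\in\Omega.$$

If $\omega-\lambda=\omega'-\lambda'$ with $\omega,\omega'\in\Omega$, then $\kappa_\lambda=\kappa_{\lambda'}$. By connectivity all the filters equal one filter $\kappa$. By covering, $g\mathbf u=\mathbf c\odot\mathbf u$ with $\hat c=\kappa$.

If $\kappa(\nu)\neq0$, then $\Lambda+\nu\subset\Lambda$. Also $\mathbf c$ has no zero, since $g$ is invertible. So $\mathbf c$ is a gauge. Finally, $B(\mathbf u,h^{-1}\mathbf S)=B(\mathbf u,\mathbf c\odot\mathbf S)$ for all $\mathbf u$, which gives $h\mathbf S=\mathbf S/\mathbf c$. ∎

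Until Theorem 3.13, $B$ is a general bilinear map. Call $z=(t,\sigma)$ *regular* if $B(\cdot,H(\sigma))$ has real rank $\rho_u$ and $B(G(t),\cdot)$ has real rank $\rho_s$.

**Definition 3.8 (General position).** The pair $(G,H)$ is in *general position* if the following hold.

- **(G1)** At almost every $z$, the point is regular and $\Phi$ has an injective differential.
- **(G2)** For almost every $z$, no regular $\tilde z\ne z$ has $\Phi(\tilde z)=\Phi(z)$.
- **(G3)** Preimages of proper complex subspaces under $G$ and $H$ are null.
- **(G4)** For every complex-linear automorphism $g\ne I$, the set $\{t:gG(t)\in G(\mathbb R^d)\}$ is null. The same holds for $H$.
- **(G5)** Let $z_{ij}=(t_{ij},\sigma_{ij})$, $1\le i,j\le m$, be regular points with $\Phi(z_{ij})=B(\mathbf u_i,\mathbf S_j)$ for some $\mathbf u_i\in X$, $\mathbf S_j\in W$. Then the $t_{ij}$ are not all distinct. If $t_{ij}$ depends only on $i$ or only on $j$, then the $\sigma_{ij}$ are not all distinct.

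**Lemma 3.9.** *Under Assumption 3.3 and Condition 3.5, $(G,H)$ is in general position for almost every $(w,v)$.*

*Proof.* See Appendix A. ∎

For such a pair, fix a Borel set $D_0$ of full measure on which the assertions in (G1) and (G2) hold. Then $\Phi$ is injective on $D_0$. By the Lusin–Souslin theorem, $Y_0=\Phi(D_0)$ is Borel and the inverse $\mathbf y\mapsto(t(\mathbf y),\sigma(\mathbf y))$ is Borel. Put

$$\mathbf u(\mathbf y)=G(t(\mathbf y)),\qquad\mathbf S(\mathbf y)=H(\sigma(\mathbf y)).$$

These are the true image and coils of the scan $\mathbf y$.

Call a subset of $Y$ *negligible* if its preimage under $\Phi$ is null. The set $Y\setminus Y_0$ is negligible. By the area formula [9, 3.2.3], a subset of $Y_0$ is negligible exactly when its Hausdorff measure $\mathcal H^{d+e}$ is zero.

**Lemma 3.10.** *Let $E\subset X\times W$ be Borel with $(\pi_1\otimes\pi_2)(E)>0$. Let $f$ be a Borel map from $E$ to a Euclidean space, all of whose level sets are null. Then at least one of the following holds.*

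1. *On a subset of positive measure, $f$ is a Borel function of just one of the two variables.*
2. *$E$ contains an $m\times m$ grid $\{(\mathbf u_i,\mathbf S_j)\}$ on which $f$ takes $m^2$ distinct values.*

*Proof.* Draw $\mathbf u_i\sim\pi_1$ and $\mathbf S_j\sim\pi_2$ independently. Two applications of Jensen's inequality give

$$\mathbb P\big((\mathbf u_i,\mathbf S_j)\in E\text{ for all }i\le n_1,\ j\le n_2\big)\ge(\pi_1\otimes\pi_2)(E)^{n_1n_2}>0. \tag{3.1}$$

Suppose that, with positive probability, $(\mathbf u_1,\mathbf S_1)$ and $(\mathbf u_1,\mathbf S_2)$ lie in $E$ and have the same value of $f$. Fixing a suitable $\mathbf S_2$ by Fubini's theorem gives alternative 1. The same argument applies with the variables interchanged.

Otherwise, two grid points of $E$ in a common row or column almost surely have different values. So do two points in different rows and columns, by independence and the assumption on level sets. Then (3.1) gives alternative 2. ∎

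**Theorem 3.11 (Unique factorization).** *Let $B$ be non-degenerate with no exchange, and let $(G,H)$ be in general position. Let $(\mathbf u',\mathbf S')$ be a candidate such that $\mathbf y=B(\mathbf u',\mathbf S')$ lies in each negligible Borel set with probability zero. Then there are countably many symmetries $(g_j,h_j)$ such that, almost surely,*

$$(\mathbf u(\mathbf y),\mathbf S(\mathbf y))=(g_j\mathbf u',h_j\mathbf S')\quad\text{for some }j. \tag{3.2}$$

*If $\mathbf u'$ and $\mathbf S'$ are independent, one symmetry suffices.*

*Proof.* Let $E_0$ be the part of $B^{-1}(Y_0)$ on which the candidate's density with respect to $\pi_1\otimes\pi_2$ is positive. The candidate lies in $E_0$ almost surely, and on $E_0$ the two measures have the same null sets. By exhaustion, it suffices to show that every $E\subset E_0$ of positive measure has a subset of positive measure on which one symmetry satisfies (3.2).

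*Step 1: separating the variables.* View $t(\mathbf y)$ and $\sigma(\mathbf y)$ as functions on $E$. Their level sets are null, because the corresponding subsets of $Y_0$ are negligible.

By Lemma 3.10 and the first part of (G5), $t$ depends on only one variable on a set $E_1\subset E$ of positive measure. By Lemma 3.10 and the second part of (G5), the same is true of $\sigma$ on a set $E_2\subset E_1$ of positive measure.

If $t$ and $\sigma$ depended on the same variable, so would $\mathbf y=\Phi(t,\sigma)$. This contradicts (C2). Hence there are Borel maps $\alpha,\beta$ with

$$B(\mathbf u',\mathbf S')=\tilde B(\alpha(\mathbf u'),\beta(\mathbf S'))\quad\text{on }E_2. \tag{3.3}$$

In the *direct case*, $(\alpha,\beta)=(\mathbf u(\mathbf y),\mathbf S(\mathbf y))$ and $\tilde B=B$. In the *reversed case*, $(\alpha,\beta)=(\mathbf S(\mathbf y),\mathbf u(\mathbf y))$ and $\tilde B$ is $B$ with its arguments interchanged.

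*Step 2: linearity.* Let $n_1,n_2$ be the complex dimensions of the target spaces of $\alpha,\beta$. Draw $\mathbf u_0',\dots,\mathbf u_{n_1}'\sim\pi_1$ and $\mathbf S_0',\dots,\mathbf S_{n_2}'\sim\pi_2$ independently. By (3.1), their grid lies in $E_2$ with positive probability.

Among the $\mathbf u'$ whose section of $E_2$ has positive measure, those with $\alpha(\mathbf u')$ in a given proper subspace form a null set, by (G3). So, almost surely on the grid event, the vectors $\alpha_i=\alpha(\mathbf u'_i)$, $1\le i\le n_1$, form a basis. The same holds for $\beta_j=\beta(\mathbf S'_j)$, $1\le j\le n_2$. By Fubini's theorem, fix the points with nonzero indices so that both families are bases and the set $E_3$ of pairs $(\mathbf u'_0,\mathbf S'_0)$ completing the grid has positive measure.

If $\sum_{i\ge1}c_i\mathbf u_i'=0$, then (3.3) gives $\tilde B(\sum_ic_i\alpha_i,\beta_j)=0$ for all $j$. Non-degeneracy forces every $c_i$ to vanish. Thus the $\mathbf u'_i$, $i\ge1$, are linearly independent, and so are the $\mathbf S'_j$, $j\ge1$. Since $n_1+n_2=\dim_{\mathbb C}X+\dim_{\mathbb C}W$, both families are bases.

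Define isomorphisms by $g\mathbf u'_i=\alpha_i$ and $h\mathbf S'_j=\beta_j$. Then $B=\tilde B(g\,\cdot,h\,\cdot)$ on pairs of basis vectors, and hence everywhere. The reversed case would give an exchange. So the direct case holds and $(g,h)$ is a symmetry.

For $(\mathbf u_0',\mathbf S_0')\in E_3$ and every $j\ge1$,

$$B(\alpha(\mathbf u'_0),\beta_j)=B(\mathbf u'_0,\mathbf S'_j)=B(g\mathbf u'_0,\beta_j).$$

Therefore $\alpha(\mathbf u'_0)=g\mathbf u'_0$, and similarly $\beta(\mathbf S'_0)=h\mathbf S'_0$. This proves (3.2).

*Step 3: independent factors.* Let the candidate's law be $\pi_1\otimes\pi_2$. Partition almost all of $X\times W$ into sets $F_j$ on which the $j$-th symmetry applies. Let $A_j$ consist of the $\mathbf u'$ whose section of $F_j$ has positive measure.

Suppose that $g_i\ne g_j$ and $\pi_1(A_i\cap A_j)>0$. On the part of $F_i$ above $A_i\cap A_j$, which has positive measure,

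$$g_jg_i^{-1}\mathbf u(\mathbf y)=g_j\mathbf u'\in G(\mathbb R^d).$$

This contradicts (G4). So the first component of the symmetry is almost surely a function of $\mathbf u'$. Likewise the second is a function of $\mathbf S'$. By non-degeneracy each component determines the other. The symmetry is thus a function of each of two independent variables, and is almost surely constant. ∎

**Corollary 3.12.** *Let $B,G,H$ be as in Theorem 3.11. Let $G':\mathbb R^{d'}\to X$ and $H':\mathbb R^{e'}\to W$ be locally Lipschitz, with $d',e'\ge1$ and $d'+e'=d+e$. Put $\Phi'(t',\sigma')=B(G'(t'),H'(\sigma'))$. Suppose that $E$ is Borel and that $\Phi'(E)\subset Y_0$ is not negligible. Then some symmetry $(g,h)$ satisfies*

$$(gG'(t'),hH'(\sigma'))=(\mathbf u(\mathbf y),\mathbf S(\mathbf y)),\qquad \mathbf y=\Phi'(t',\sigma'),$$

*on a subset of $E$ of positive Lebesgue measure.*

*Proof.* We have $\mathcal H^{d+e}(\Phi'(E))>0$. By the area formula, $\Phi'$ has an injective differential on a subset of $E$ of positive measure. That subset is a countable union of Borel sets on which $\Phi'$ is injective [9, 3.2.2]. Choose one of finite positive measure and draw $(t',\sigma')$ uniformly from it.

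The pair $(G'(t'),H'(\sigma'))$ satisfies (C1), with $\pi_1,\pi_2$ the images of Gaussian laws. It satisfies (C2) by injectivity, since $d',e'\ge1$. By the area formula, its scan lies in each negligible Borel set with probability zero. Apply Theorem 3.11. ∎

We can now state the main result for MRI.

**Theorem 3.13.** *Consider the model (2.1) with $N_c\ge2$, under Assumption 3.3 and Conditions 3.5 and 3.6. For almost every $(w,v)$ and every latent density, the following hold.*

**(a)** *Let $(\mathbf u',\mathbf S')$ be any candidate whose scan $\mathbf y=B(\mathbf u',\mathbf S')$ has the true noiseless data law. Then*

$$V(\mathbf u',\mathbf S')=V(\mathbf u(\mathbf y),\mathbf S(\mathbf y))\quad\text{almost surely}.$$

*If $\mathbf u'$ and $\mathbf S'$ are independent, there is one gauge $\mathbf c$ such that $(\mathbf c\odot\mathbf u',\mathbf S'/\mathbf c)$ has the true law of $(\mathbf u,\mathbf S)$.*

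**(b)** *Suppose that the true pair and the candidate are bounded, and add independent centered Gaussian noise to each scan, with possibly different covariances. If the noisy scans have the same law, then the covariances agree and (a) applies. In particular, both models give the same posterior law for the coil images.*

**(c)** *Let $G',H'$ be any generators as in Corollary 3.12. For almost every $z$, every solution of $\Phi'(t',\sigma')=\Phi(z)$ satisfies $V(G'(t'),H'(\sigma'))=V(G(t),H(\sigma))$.*

*Proof.* The true data law gives no mass to negligible sets. So (a) follows from Lemmas 3.7 and 3.9 and Theorem 3.11.

For (b), apply a real-linear functional to both noisy scans. Suppose that the two noise variances differ. Cancelling a Gaussian factor in the characteristic functions shows that one bounded variable has the law of the other plus an independent non-degenerate Gaussian. This is impossible. Hence the covariances agree, and cancelling the common noise shows that the noiseless laws agree.

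For (c), let $E$ be the set of $(t',\sigma')$ whose scan lies in $Y_0$ and whose coil images are wrong. Symmetries preserve $V$ by Lemma 3.7. So Corollary 3.12 shows that $\Phi'(E)$ is negligible. ∎

Part (c) makes no assumption on how $G'$ and $H'$ were obtained. If they have the right total latent dimension, an exact fit to a fresh noiseless scan almost surely certifies the reconstruction.

For finitely many scans, let $\theta=(\theta_0,w,v)\in\mathbb R^p$, where $G_0,H_0,\varphi,\psi$ may depend on $\theta_0$. Assume that the generators are jointly analytic in $\theta$ and the latent variable, and definable in the real field with exponentiation. Tanh and softplus networks are examples. Write $V_\theta(z)=V(G_\theta(t),H_\theta(\sigma))$.

**Theorem 3.14.** *For such a family, let $N_c\ge2$, let Conditions 3.5 and 3.6 hold, and let Assumption 3.3 hold for almost every $\theta_0$. For almost every $(\theta,z_1,\dots,z_n)$ there are $K,\varepsilon_0>0$ with the following property. If $0\le\varepsilon\le\varepsilon_0$ and $\sum_i\|\mathbf y^{(i)}-\Phi_\theta(z_i)\|^2\le\varepsilon^2$, then every point at which the objective (2.3) is at most $\varepsilon^2$ satisfies*

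$$\|V_{\theta'}(z_i')-V_\theta(z_i)\|\le K\varepsilon \tag{3.4}$$

*for all but at most $p$ indices $i$.*

*If also $n>p$, and $\theta$ lies in an open set on which both generators are proper embeddings, then (3.4) holds for every $i$.*

*Proof.* See Appendix B. ∎

The last hypothesis holds, for example, when $G_0,H_0$ are injective real-linear maps and the tanh layers have small output weights.

## 4. Example and sharpness

### 4.1. Tenfold under-sampling with four coils

Take a $320\times320$ grid, four coils and a $12\times12$ band. Sample every tenth phase-encoding line, plus one further line at offset $3$. No two sampled lines are adjacent.

The gaps are at most $10$, so $\Omega-\Lambda=\mathcal Z$. The differences $3$ and $7$ connect $\{0,\dots,11\}$, and the readout direction is fully sampled. Thus Condition 3.6 holds.

The translates of the mask by $0,2,4,6$ lines are disjoint. Lemma 3.7 gives $\rho_u=2N_cM=84480$ and $\rho_s=1152$. Theorem 3.13 therefore applies when $d,e\ge1$, $e<1152$ and $d+e<84480$. Each scan contains only $42240$ complex values for $102400$ pixels, so even known coils would leave a large null space.

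### 4.2. Ablation of the conditions

**Proposition 4.1.** *Let Assumption 3.3 hold and let $d,e\ge1$. For almost every $(w,v)$:*

**(a)** *If Condition 3.6 fails, there is a symmetry $(g,h)$ such that $(gG,hH)$ produces the true scan for every $z$ and wrong coil images for almost every $z$.*

**(b)** *If $\rho_u=2N_cM<2N$, $e\le\rho_s$, $d+e\ge2N_cM$, and $G_0,H_0$ are $C^1$, then the conclusion of Theorem 3.13(c) fails.*

*Proof.* The proof of (G3) in Appendix A uses only Assumption 3.3, so (G3) is available.

(a) If $\Omega-\Lambda\ne\mathcal Z$, let $g$ double $\hat u$ outside $\Omega-\Lambda$ and let $h=I$. If the graph is disconnected, split $\Lambda$ into nonempty parts $\Lambda_1,\Lambda_2$ with no edge between them. Then $\Omega-\Lambda_1$ and $\Omega-\Lambda_2$ are disjoint. Let $g$ double $\hat u$ on $\Omega-\Lambda_1$, and let $h$ halve every $\hat s_l$ on $\Lambda_1$.

In both cases every term of $B$ in (2.1) is unchanged. Testing on single frequencies shows that the bilinear map $V(g\mathbf u,h\mathbf S)-V(\mathbf u,\mathbf S)$ is nonzero. By (G3) and Fubini's theorem, it is nonzero at $(G(t),H(\sigma))$ for almost every $z$.

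(b) The argument for (G1) now shows that $D\Phi(z)$ is onto for almost every $z$. By (G3), we may choose such a $z$ at which the first sensitivity has no zero. Take a small nonzero $\mathbf u_0\in\ker B(\cdot,H(\sigma))$, and put $G'=G+\mathbf u_0$ and $H'=H$.

Then $\Phi'(z)=\Phi(z)$ and $D\Phi'(z)$ is onto, while the coil images differ at $z$. By the submersion theorem and continuity, the scan of every latent point near $z$ has an exact fit with wrong coil images. ∎

Under Condition 3.5, the pair in (a) is a candidate, by (G1) and (G2). So Condition 3.6 is also necessary for Theorem 3.13(a). In particular, deleting the extra line in Section 4.1 destroys identifiability.

Variation of the coils is needed as well. Suppose that $\mathbf S$ is fixed, $\mathbf s_1$ has no zero, and $N_cM<N$. Adding a nonzero kernel vector of $B(\cdot,\mathbf S)$ to $G$ then changes the coil images and leaves every scan unchanged.

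### 4.3. Priors that are not generic

The model of [26] regularizes each coil separately, which corresponds to independent coils. If a coil can vary in every direction of its band, the generators can be dispensed with.

Let $\Lambda$ be a $K_1\times K_2$ box with $r\ge2$ and $2K_i-1\le N_i$, and let Condition 3.6 hold. Fix $D\subset\Omega-\Omega$ such that the edges $\{\lambda,\lambda+\delta\}$, $\delta\in D$, connect $\Lambda$. Define

$$T_\delta(\mathbf u)=\big(\hat u(\omega-\mu)\big)_{\omega\in\Omega\cap(\Omega-\delta),\ \mu\in\Lambda\cup(\Lambda-\delta)}.$$

For a line mask with readout length at least $2r$, the determinant argument in Lemma 3.7 shows that these matrices are injective for almost every $\mathbf u$.

We measure error by $\sin\angle(\mathbf f,\mathbf u)=\min_{c\in\mathbb C}\|\mathbf u-c\mathbf f\|/\|\mathbf u\|$. This quantity ignores the constant gauge, and is symmetric for nonzero vectors.

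**Theorem 4.2.** *In this setting, assume that almost surely $\|T(\mathbf u)\|\le L$ and $\|T_\delta(\mathbf u)x\|\ge\gamma\|x\|$ for all $x$ and all $\delta\in D$, where $\gamma>0$. Assume that the coefficient vector $\hat s\in\mathbb C^\Lambda$ of the last coil satisfies*

$$q_-I\preceq\mathbb E[\hat s\hat s^*\mid\mathbf u,\mathbf y^-]\preceq q_+I,\qquad q_->0.$$

*Let the noise in that coil be centered, have covariance $\tau^2I$, and be independent of $(\mathbf u,\hat s,\mathbf y^-)$. Then every measurable $f$, with $\mathcal E(f)=\mathbb E\sin^2\angle(f(\mathbf y^-),\mathbf u)$, satisfies*

$$\frac{q_-\gamma^4}{25r^3L^2}\,\mathcal E(f)\ \le\ \mathcal R(f)-\tau^2(M-r)\ \le\ \Big(q_++\frac{\tau^2}{\gamma^2}\Big)r^2L^2\,\mathcal E(f).$$

*Proof.* See Appendix C. ∎

## 5. Conclusion and discussion

For generic generators satisfying Condition 3.5, uncalibrated scans with one mask determine the law of the fully sampled coil images whenever the mask covers and connects the coil band. Among independent candidates, they determine both priors up to one gauge. If the mask condition fails, an equally good fit reconstructs almost every scan incorrectly.

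Theorem 3.11 does not use the Fourier transform. For other bilinear problems that meet its hypotheses, it reduces the learning question to a computation of symmetries.

There are three limitations. First, we do not show that (2.3) or (2.4) can be minimized efficiently. Second, the width in Remark 3.4 is polynomial but very large, and the constants in Theorem 3.14 are not explicit. They may deteriorate near non-generic priors. Third, Theorem 4.2 avoids genericity but requires more coil variability than a rigid array may have. Explicit stability bounds for rigid arrays remain open.

## Appendix A. Proof of Lemma 3.9

The exceptional sets below are projections of Borel sets. They are therefore Lebesgue measurable, and Fubini's theorem applies.

**Avoidance principle.** Let $j\le k$. Let the points $t_1(\xi),\dots,t_j(\xi)$, a real-linear map $L(\xi)$ on $X^j$, and a vector $c(\xi)$ be locally Lipschitz in $\xi\in\mathbb R^Q$. For almost every $w$, the equation

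$$L(\xi)\big(G(t_1(\xi)),\dots,G(t_j(\xi))\big)=c(\xi)$$

has no solution at which the points are distinct and $\operatorname{rank}L(\xi)>Q$. The same holds for $H$ and $v$.

To see this, write the equation as $\tilde L(\xi)w=\tilde c(\xi)$. At any such solution, Assumption 3.3 gives $\operatorname{rank}\tilde L(\xi)>Q$. On the open set where a given minor of order $Q+1$ is nonzero, Cramer's rule expresses $Q+1$ coordinates of $w$ as locally Lipschitz functions of $\xi$ and the other coordinates. The exceptional $w$ thus lie in finitely many locally Lipschitz images of subsets of $\mathbb R^{\dim w-1}$. They form a null set.

**(G1).** The map $t\mapsto[\varphi(t)]$ into real projective space is analytic and injective. By the constant rank theorem it has rank $d$ somewhere, and hence almost everywhere. Equivalently, $(\varphi,D\varphi)$ has rank $d+1$ almost everywhere. The analogous statement holds for $\psi$.

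Fix $z$ at which these ranks are attained and $G_0,H_0$ are differentiable. The affine map $(w,v)\mapsto(G(t),DG(t),H(\sigma),DH(\sigma))$ is onto. The requirements of (G1) are Zariski open in these four quantities, so it suffices to satisfy them once.

Choose $G(t)$ and $H(\sigma)$ attaining the maximal ranks. Since $e\le\rho_s$, choose $DH$ so that $B(G(t),DH\,\cdot)$ is injective. Since $d+e\le\rho_u$, choose $DG$ to contribute $d$ further independent directions. Fubini's theorem gives (G1).

**(G2).** Fix $z$. For solutions with $\tilde t\ne t$, fix $v$ and apply the principle to $G$, with $\xi=\tilde z$. The equation $\Phi(\tilde z)-\Phi(z)=0$ has rank at least $\rho_u>d+e$. For solutions with $\tilde t=t$, fix $w$ and apply it to $H$, with $\xi=\tilde\sigma$. The rank is then $\rho_s>e$.

**(G3).** For fixed distinct $t_1,\dots,t_{a/2}$, the vectors $G(t_i)$ form a complex basis for almost every $w$. So for almost every $w$ they form a basis for almost every tuple. No set of positive measure can then map into a proper subspace. The argument for $H$ is the same.

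**(G4).** Put $j=a^2/2+1$, so that $2j\le k$, and fix distinct $t_1,\dots,t_j$. Apply the principle to

$$G(\tilde t_i)-gG(t_i)=0\quad(1\le i\le j),\qquad \xi=(g,\tilde t_1,\dots,\tilde t_j).$$

Since $a>d$, the rank $ja$ exceeds $Q=a^2/2+jd$. So, for almost every $w$ and almost every tuple $(t_i)$, there is no solution with all $2j$ points distinct.

Suppose that the set in (G4) has positive measure for some $g\ne I$. Choose the $t_i$ from it, with corresponding $\tilde t_i$. By (G3), almost every choice has $G(t_i)\notin\ker(g-I)$, and hence $\tilde t_i\ne t_i$. The level sets of $G$ are null by (G1) and (G2). So almost every choice also has $G(t_{i'})\ne G(t_i)$ and $G(t_{i'})\ne gG(t_i)$ for $i\ne i'$. All $2j$ points are then distinct, a contradiction. For $H$, use $b>e$ in the same way.

**(G5).** For the first assertion, fix $v$ and let $\xi$ consist of all $\mathbf u_i,\mathbf S_j,z_{ij}$. If the $t_{ij}$ are distinct, the equations in the $G(t_{ij})$ have rank

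$$m^2\rho_u\ge m^2(d+e)+m^2>m^2(d+e)+m(a+b)=Q.$$

For the second, fix $w$. Let $\xi$ consist of the $\mathbf u_i,\mathbf S_j,\sigma_{ij}$ and the $m$ values of $t$. If the $\sigma_{ij}$ are distinct, the equations in the $H(\sigma_{ij})$ have rank

$$m^2\rho_s\ge m^2e+m^2>m^2e+m(a+b+d)=Q.$$

The principle excludes both configurations. ∎

## Appendix B. Proof of Theorem 3.14

The real exponential field is o-minimal [23]. We use the following standard facts [6].

- A definable subset of $\mathbb R^Q$ is null exactly when its dimension is below $Q$. Its boundary is always null.
- Dimension is definable in families and does not increase under projection. The dimension of a family is at most that of its base plus the largest fibre dimension.
- Outside a subset of smaller dimension, a definable set of dimension $q$ is locally a $q$-dimensional $C^1$ submanifold.
- The image of a definable $C^1$ map on $\mathbb R^Q$ has dimension equal to the maximal rank of the map.

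Write $x=(\theta,z_1,\dots,z_n)$ and $\Psi(x)=(\Phi_\theta(z_i))_i$. Call $x$ *good* if every $x'$ with $\Psi(x')=\Psi(x)$ has the same coil images as $x$ at all but at most $p$ indices. Call it *perfect* if they agree at all indices. Both properties are definable.

*Step 1: almost every $x$ is good.* Let $(C_{\theta'})_{\theta'\in\mathbb R^p}$ be a definable family of null subsets of $\mathbb R^{d+e}$. The $(p+1)$-tuples contained in some $C_{\theta'}$ form a set of dimension at most

$$p+(p+1)(d+e-1)<(p+1)(d+e).$$

Hence almost every $(z_1,\dots,z_n)$ has at most $p$ entries in each $C_{\theta'}$, simultaneously for all $\theta'$.

Fix $\theta$ whose generators are in general position. Let $C_{\theta'}$ consist of the $z$ whose scan $\Phi_\theta(z)$ has an exact fit by $\theta'$ with wrong coil images. These sets are null by Theorem 3.13(c). Lemma 3.9 and Fubini's theorem finish the step.

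*Step 2: under the additional hypotheses, almost every $x$ is perfect.* Fix $\theta$ as before, with both generators proper embeddings. Let $C_{\theta'}$ be the set of $z$ whose scan is fitted by $\theta'$ if that set is null, and let it be empty otherwise. Since $n>p$, the count in Step 1 applies. It shows that, for almost every tuple, any $\theta'$ fitting all $n$ scans fits a non-negligible set of scans.

Corollary 3.12 then gives a symmetry $(g,h)$ with $gG_{\theta'}(t')\in G_\theta(\mathbb R^d)$ on a set of positive measure. The range of $G_\theta$ is a closed analytic submanifold. Its preimage under an analytic map on $\mathbb R^d$ is either null or all of $\mathbb R^d$. Thus $gG_{\theta'}(\mathbb R^d)\subset G_\theta(\mathbb R^d)$, and likewise $hH_{\theta'}(\mathbb R^e)\subset H_\theta(\mathbb R^e)$.

Each fitted pair is therefore gauge equivalent to $(G_\theta(\tilde t_i),H_\theta(\tilde\sigma_i))$ for some $\tilde z_i$ with $\Phi_\theta(\tilde z_i)=\Phi_\theta(z_i)$. The image of the complement of $D_0$ is $\mathcal H^{d+e}$-null, hence negligible. So almost every $z_i$ is the only preimage of its scan. This gives $\tilde z_i=z_i$ for all $i$.

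*Step 3: stability.* Let $q$ be the maximal rank of $\Psi$. By analyticity it is attained almost everywhere. The image $\mathcal D$ of $\Psi$ has dimension $q$, and the preimage of a definable subset of smaller dimension is null.

Thus, for almost every $x$, the whole set $\mathcal D$ is a $C^1$ manifold near $\Psi(x)$, and $\Psi$ is a submersion onto it at $x$. It has a Lipschitz local right inverse through $x$. We may also assume that $x$ is interior to the good set, or to the perfect set in the second case.

A point $x'$ as in the theorem satisfies $\|\Psi(x')-\Psi(x)\|\le2\varepsilon$. For small $\varepsilon$, the right inverse gives $\tilde x$ with $\Psi(\tilde x)=\Psi(x')$ and $\|\tilde x-x\|\le K'\varepsilon$. The point $\tilde x$ is good, respectively perfect. Its coil images are within $K\varepsilon$ of those of $x$, since they depend analytically on $x$. This proves (3.4). ∎

## Appendix C. Proof of Theorem 4.2

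Write $\mathbf f=f(\mathbf y^-)$, $r'=\operatorname{rank}T(\mathbf f)$ and $\eta=\|(I-\Pi_{\mathbf f})T(\mathbf u)\|_F$. Since $\mathbf y_{N_c}=T(\mathbf u)\hat s+\mathbf e_{N_c}$, conditioning on $(\mathbf u,\mathbf y^-)$ gives

$$q_-\mathbb E\eta^2\le\mathcal R(f)-\tau^2(M-r)\le q_+\mathbb E\eta^2+\tau^2\,\mathbb E(r-r'). \tag{C.1}$$

The columns of $T_\delta(\mathbf u)$ indexed by $\Lambda$ form a row submatrix of $T(\mathbf u)$. So $T(\mathbf u)$ has rank $r$ and smallest singular value at least $\gamma$. Therefore

$$r-\operatorname{tr}(\Pi_{\mathbf f}\Pi_{\mathbf u})=\|(I-\Pi_{\mathbf f})\Pi_{\mathbf u}\|_F^2\le\eta^2/\gamma^2. \tag{C.2}$$

Since $\Omega-\Lambda=\mathcal Z$, every $\mathbf x$ also satisfies $\|\hat x\|\le\|T(\mathbf x)\|_F\le\sqrt r\,\|\hat x\|$.

*Upper bound.* By (C.2), $r-r'\le\eta^2/\gamma^2$. Moreover,

$$\eta\le\min_c\|T(\mathbf u-c\mathbf f)\|_F\le\sqrt r\,\|\hat u\|\sin\angle(\mathbf f,\mathbf u)\le rL\sin\angle(\mathbf f,\mathbf u).$$

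Insert both estimates in (C.1).

*Lower bound.* It suffices to prove

$$\sin\angle(\mathbf f,\mathbf u)\le5r^{3/2}L\eta/\gamma^2. \tag{C.3}$$

If $\mathbf f=0$, this follows from $\eta\ge\gamma$ and $L\ge\gamma$. Otherwise write $T(\mathbf f)=T(\mathbf u)C+R$, where $R=(I-\Pi_{\mathbf u})T(\mathbf f)$. By (C.2), $\|(I-\Pi_{\mathbf u})\Pi_{\mathbf f}\|_F^2=r'-\operatorname{tr}(\Pi_{\mathbf f}\Pi_{\mathbf u})\le\eta^2/\gamma^2$. Hence

$$\|R\|_F\le\sqrt r\,\|\hat f\|\,\eta/\gamma.$$

Define $\kappa_\lambda(\nu)=C_{\lambda+\nu,\lambda}$ for $\lambda+\nu\in\Lambda$, and zero otherwise. Then

$$\hat f(\omega-\lambda)=(\kappa_\lambda*\hat u)(\omega-\lambda)+R_{\omega,\lambda}.$$

For an edge $\{\lambda,\lambda+\delta\}$, subtract these identities at $(\omega,\lambda)$ and $(\omega+\delta,\lambda+\delta)$, for all $\omega\in\Omega\cap(\Omega-\delta)$. The left sides cancel. The lower bound on $T_\delta(\mathbf u)$ gives

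$$\gamma\|\kappa_\lambda-\kappa_{\lambda+\delta}\|\le\|R_{\cdot,\lambda}\|+\|R_{\cdot,\lambda+\delta}\|.$$

Summing along a simple path shows that any two filters differ by at most $\Delta=2\sqrt r\,\|R\|_F/\gamma$.

The filters at two opposite corners of $\Lambda$ have supports that meet at most at $0$, because $2K_i-1\le N_i$. So a corner filter is within $\Delta$ of $c\,\delta_0$ for some scalar $c$. Every filter is then within $2\Delta$ of $c\,\delta_0$, and $\|C-cI\|_F\le4r\|R\|_F/\gamma$. Finally,

$$\|\hat f-c\hat u\|\le\|T(\mathbf u)(C-cI)+R\|_F\le\frac{5rL}{\gamma}\|R\|_F\le\frac{5r^{3/2}L\eta}{\gamma^2}\|\hat f\|.$$

This is (C.3). ∎
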